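# A Multirate Primal-Dual Framework for Nonsmooth Convex Minimization with Optimal Oracle Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop a primal-dual algorithm for minimizing $f(x)+g(Ax)$ in which the two proximal operators and the products with $A$ run at three independent rates. After $N_f$ proximal steps of $f$, $N_g$ proximal steps of $g^*$, and $N_A$ products with each of $A$ and $A^\top$, its objective residual is at most
$$
\frac{M\|x^\star-x^0\|}{2N_f}+\frac{M_g\|A(x^\star-x^0)\|}{2N_g}+\frac{\|A\|\,M_g\|x^\star-x^0\|}{2N_A}.
$$
Here $M_g$ is a Lipschitz constant of $g$, and $M$ is one of $f$ or of $g\circ A$. This keeps the $\mathcal O(1/k)$ rate of the double-loop ASGARD method of Tran-Dinh, Alacaoglu, Fercoq, and Cevher, while reducing both proximal counts by factors that can be arbitrarily large. We prove lower bounds for all randomized algorithms. They determine the minimax error within a factor of $7$ for every triple of budgets, and show that none of the three constants $1/2$ can be lowered. We also treat constrained problems and the Kullback-Leibler distance, where $\mathcal O(\|A(x^\star-x^0)\|_\infty\log n/\varepsilon)$ dual proximal steps suffice.

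## 1. Introduction

We consider the composite convex problem
$$
P^\star:=\min_{x\in\mathbb R^p}\big\{P(x):=f(x)+g(Ax)\big\},\tag{1}
$$
where $f$ and $g$ are proper, closed, and convex, and $A\in\mathbb R^{n\times p}$.

Tran-Dinh, Alacaoglu, Fercoq, and Cevher [1] solve (1) by a double-loop version of the smoothing method ASGARD [2]. For Lipschitz $g$, their main theorem gives an $\mathcal O(1/k)$ rate without fixing the accuracy in advance. Each iteration evaluates one proximal operator of $f$, one of $g^*$, and one product with each of $A$ and $A^\top$. Nesterov's smoothing [3] and the Chambolle-Pock method [4] follow the same pattern.

The order $1/k$ is optimal as a count of products [5, 6]. However, a proximal step may require an eigendecomposition or an inner solver, while a product with a sparse $A$ is cheap. It is therefore natural to ask how many calls to *each* oracle are needed, and whether one method can attain all three minima. We answer both questions in the Euclidean setting.

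**The constrained setting.** As in [1], we also study
$$
f^\star:=\min_{x\in\mathbb R^p}\big\{f(x)\mid Ax-b\in\mathcal K\big\},\tag{2}
$$
with $\mathcal K$ nonempty, closed, and convex. This is (1) with $g$ the indicator of $b+\mathcal K$.

**Contributions.**

(a) We propose a multirate algorithm whose error is a sum of three terms, one for each oracle (Theorems 3.1 and 3.2). It needs no assumption beyond those of [1], and its parameters do not depend on the target accuracy.

(b) We extend the saving of dual proximal steps to the Kullback-Leibler (KL) distance, with any Bregman distance in the primal space (Theorem 3.3). The count then depends on $A$ only through $\|A(x^\star-x^0)\|_\infty$.

(c) We prove Euclidean lower bounds for randomized algorithms with unrestricted queries (Theorem 3.4). Each of the three terms in (a) is necessary, and each has the best possible constant.

**Paper organization.** Section 2 fixes the assumptions and recalls the guarantee of [1]. Section 3 states the algorithms and results. Section 4 compares them with earlier work. Section 5 proves the theorems, and the appendix proves three lemmas.

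## 2. Mathematical tools and double-loop ASGARD

**Notation.** Norms are Euclidean unless marked otherwise. We write $\mathrm{prox}_{\gamma F}(c):=\arg\min_x\{F(x)+\frac1{2\gamma}\|x-c\|^2\}$. We translate the primal variable so that the starting point is $x^0=0$. For a solution $x^\star$, we fix positive numbers
$$
L\ge\|A\|,\qquad R\ge\|x^\star\|,\qquad G\ge\|Ax^\star\|.
$$
One can always take $G\le LR$.

### 2.1 Primal-dual formulation

The Lagrange function of (1) is $\mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g^*(y)$. It satisfies $\sup_y\mathcal L(x,y)=P(x)$. For (2) and any $\rho>0$, we have
$$
\max_{\|y\|\le\rho}\mathcal L(x,y)=f(x)+\rho\,\mathrm{dist}_{\mathcal K}(Ax-b).\tag{3}
$$

**Assumption 2.1.** Problem (1) has a solution $x^\star$, and $g$ is $M_g$-Lipschitz.

Under this assumption, $M>0$ denotes either a Lipschitz constant of $f$ (*Case I*) or a Lipschitz constant of $g\circ A$ (*Case II*). Case II is always available with $M\le LM_g$, so $f$ need not be finite.

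**Assumption 2.2.** The Lagrange function of (2) has a saddle point $(x^\star,y^\star)$.

This follows from the solvability and Slater conditions imposed in [1].

### 2.2 The guarantee of double-loop ASGARD

Let $d_{\mathcal X}$ and $b_{\mathcal Y}$ be the primal and dual Bregman distances, and let $\beta_0$ be the initial smoothness parameter. For fixed loop parameters, Theorem 3.1 of [1] gives, at the end of each outer iteration,
$$
P(\bar x^k)-P^\star=\mathcal O\Big(\frac{\|A\|^2d_{\mathcal X}(x^\star,x^0)/\beta_0+\beta_0D_{\mathcal Y}}{k}\Big).
$$
Here $D_{\mathcal Y}$ bounds $b_{\mathcal Y}(y,\dot y)$ over $y\in\mathrm{dom}\,g^*$ and over all dual centers $\dot y$ that the method generates.

With Euclidean distances and a tuned $\beta_0$, accuracy $\varepsilon$ costs $\mathcal O(LRM_g/\varepsilon)$ calls to every oracle. Theorem 3.2 of [1] is the counterpart for (2).

## 3. Main results: Multirate primal-dual algorithms

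### 3.1 The algorithm and its convergence guarantee

**Main idea.** We run an over-relaxed primal-dual method in which $f$ and $g^*$ are replaced by quadratics. Each quadratic is maintained by a routine that we call a *relay*. A relay averages the points it receives, occasionally evaluates the true proximal operator, and then moves the center of its quadratic. No subproblem has to be solved to a tolerance.

We index points by a time $t\ge0$, with one iteration per unit of time. All trajectories are piecewise constant, so every integral below is a finite weighted sum.

> **Algorithm 1** (Relay for a proper closed convex $F$, with period $m>0$ and parameter $\gamma>0$)
>
> The caller supplies a trajectory $x(t)$. Let $t_i:=(i-\frac12)m$ for $i\ge1$.
>
> 1. Set $a(t):=0$ on $[0,t_1)$. Define $r(t):=2x(t)-a(t)$ for $t\ge0$, and $r(t):=0$ for $t<0$.
> 2. At time $t_i$, compute
> $$r_i:=\frac1m\int_{t_i-m}^{t_i}r(t)\,dt,\qquad \xi_i:=\mathrm{prox}_{\gamma F}(r_i),\qquad a_i:=2\xi_i-r_i,$$
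> and set $a(t):=a_i$ on $[t_i,t_{i+1})$.
> 3. At time $t$, offer the caller the function $F_t:=\frac1{2\gamma}\|\cdot-a(t)\|^2$.

The following estimate holds however the caller chooses its trajectory. It is proved in Appendix A.1.

**Lemma 3.1.** *Let $k=Nm$ with $N$ a positive integer. Put $\bar x:=\frac1k\int_0^kx(t)\,dt$ and $\bar\xi:=\frac1N\sum_{i=1}^N\xi_i$. Then, for all $x\in\mathrm{dom}\,F$ and all vectors $s$,*
$$
F(\bar\xi)+\langle s,\bar x-\bar\xi\rangle-F(x)\le\frac1k\int_0^k\langle\nabla F_t(x(t)),x(t)-x\rangle\,dt+\frac1{4N}\Big(\frac{\|x\|^2}\gamma+\gamma\|s\|^2\Big).
$$

**The algorithm.** We attach one relay to $f$ and another to $g^*$.

> **Algorithm 2** (Multirate primal-dual algorithm)
>
> **Initialization.** Choose $\tau,\sigma>0$ with $\tau\sigma L^2\le1$. Set $u^0:=0$, $v^0:=0$, and $y(t):=0$ for $t<0$.
>
> Start a relay for $f$ with parameters $(m_f,\gamma_f)$ and trajectory $x(t)$. Denote its quadratics by $f_t$ and its proximal points by $\xi_i$.
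>
> Start a relay for $g^*$ with parameters $(m_g,\gamma_g)$ and trajectory $y(t)$. Denote its quadratics by $g^*_t$ and its proximal points by $\eta_i$.
>
> **For** $j=1,2,\dots$ **do**
>
> 1. For $t\in[j-1,j-\frac12)$, set $y(t):=\mathrm{prox}_{\sigma g_t^*}(v^{j-1}+\sigma Au^{j-1})$.
> 2. Set $v^j:=2\int_{j-3/2}^{j-1/2}y(t)\,dt-v^{j-1}$.
> 3. For $t\in[j-1,j)$, set $x(t):=\mathrm{prox}_{\tau f_t}(u^{j-1}-\tau A^\top v^j)$.
> 4. Set $u^j:=2\int_{j-1}^jx(t)\,dt-u^{j-1}$.
> 5. For $t\in[j-\frac12,j)$, set $y(t):=\mathrm{prox}_{\sigma g_t^*}(v^j+\sigma Au^j)$.

Since $\mathrm{prox}_{\tau F_t}(c)=(\gamma c+\tau a(t))/(\gamma+\tau)$, Steps 1, 3, and 5 only form convex combinations.

Suppose that $N_f:=k/m_f$ and $N_g:=k/m_g$ are integers. Then $k$ iterations use:

- $N_A:=k$ products with each of $A$ and $A^\top$;
- $N_f$ proximal steps of $f$, and $N_g$ of $g^*$;
- $\mathcal O(N_A+N_f+N_g)$ vector operations on $\mathcal O(1)$ stored vectors.

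Let $\bar x$ and $\bar y$ be the means of $x(t)$ and $y(t)$ over $[0,k]$. Let $\bar\xi$ and $\bar\eta$ be the means of the proximal points computed so far. The output is $x^k:=\bar x$ in Case I, and $x^k:=\bar\xi$ in Case II.

**Convergence guarantee.**

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $k$, $N_f=k/m_f$, and $N_g=k/m_g$ be positive integers. Then $P(x^k)-P^\star\le E_k$, where*
$$
E_k:=\frac1{4k}\Big(\frac{R^2}\tau+\frac{M_g^2}\sigma\Big)+\frac1{4N_f}\Big(\frac{R^2}{\gamma_f}+\gamma_fM^2\Big)+\frac1{4N_g}\Big(\frac{M_g^2}{\gamma_g}+\gamma_gG^2\Big).\tag{4}
$$
*In particular, the choice $\tau=\frac R{LM_g}$, $\sigma=\frac{M_g}{LR}$, $\gamma_f=\frac RM$, $\gamma_g=\frac{M_g}G$ gives*
$$
P(x^k)-P^\star\le\frac{MR}{2N_f}+\frac{M_gG}{2N_g}+\frac{LRM_g}{2N_A}.\tag{5}
$$

We note three consequences.

- The periods are real numbers, so every triple $(N_f,N_g,N_A)$ of positive integers can be realized. Accuracy $\varepsilon$ is reached with
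$$
N_f=\Big\lceil\frac{3MR}{2\varepsilon}\Big\rceil,\qquad N_g=\Big\lceil\frac{3M_gG}{2\varepsilon}\Big\rceil,\qquad N_A=\Big\lceil\frac{3LRM_g}{2\varepsilon}\Big\rceil.
$$
- Any fixed periods $m_f\le LM_g/M$ and $m_g\le LR/G$ give the bound $3LRM_g/(2k)$ at their common integer multiples. These two ratios are the factors saved over [1].
- The constants $R$, $G$, $M$, and $M_g$ are needed only for tuning. By (4), the $\mathcal O(1/k)$ rate holds for all admissible parameters.

**Remark 3.1.** The output is formed by averaging, as in Option 1 of [1]. One more step gives a proximal output, as in their Option 2. Let $x^+:=\mathrm{prox}_{(\tau/k)f}(x^k)$ and $d:=\|x^+-x^k\|$. With the tuned $\tau$,
$$
P(x^+)\le P(x^k)-\frac k\tau d^2+LM_gd\le P(x^k)+\frac{LRM_g}{4k}.
$$
We claim no rate for the unaveraged points $x(t)$.

### 3.2 Application to constrained convex optimization

Algorithm 2 applies to (2) unchanged. By Moreau's identity, a proximal step of $g^*$ is one projection onto $\mathcal K$.

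**Theorem 3.2.** *Let Assumption 2.2 hold, let $k,N_f,N_g$ be as in Theorem 3.1, and let $\rho>0$ satisfy $\rho\ge2\|y^\star\|$. Either let $f$ be $M$-Lipschitz and put $x^k:=\bar x$, or put $M:=L\rho$ and $x^k:=\bar\xi$. Define $E_k$ by (4) with $M_g:=\rho$. Then*
$$
|f(x^k)-f^\star|\le E_k\qquad\text{and}\qquad\mathrm{dist}_{\mathcal K}(Ax^k-b)\le\frac{2E_k}\rho.
$$

**Example 3.1.** Consider the semidefinite program $\min\{c^\top x\mid Ax-b\succeq0\}$. With tuned parameters, $E_k\le\varepsilon$ requires $\mathcal O(1+\rho\|Ax^\star\|_F/\varepsilon)$ eigendecompositions. This number is invariant under invertible linear changes of the variable $x$. The count in [1] has $\|A\|\|x^\star\|$ in place of $\|Ax^\star\|_F$, which can be larger by the condition number of $A$.

Likewise, the nuclear norm on $d\times d$ matrices is $\sqrt d$-Lipschitz. Minimizing it subject to $Ax=b$ requires $\mathcal O(1+\sqrt d\,\|x^\star\|_F/\varepsilon)$ singular value decompositions, whatever $A$ and $y^\star$ are. Neither example needs a linear system solve.

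### 3.3 Extension to the Kullback-Leibler distance

Suppose that $\mathrm{dom}\,g^*$ lies in the simplex $\Delta_n$, $n\ge2$, and contains a positive vector. Let
$$
\mathrm{KL}(y,w):=\sum_l\Big(y_l\log\frac{y_l}{w_l}-y_l+w_l\Big).
$$
The dual step of [1] minimizes $g^*$ plus a linear term plus a multiple of $\mathrm{KL}(\cdot,w)$. This is expensive when, for instance, $\mathrm{dom}\,g^*$ is a transportation polytope.

Let $d_{\mathcal X}$ be the Bregman distance of a prox-function that is $1$-strongly convex for an arbitrary norm $\|\cdot\|_{\mathcal X}$. As in [1], its domain contains $\mathrm{dom}\,f$, and it is differentiable at the iterates. In this subsection,
$$
L\ge\max_{\|x\|_{\mathcal X}\le1}\|Ax\|_\infty\qquad\text{and}\qquad G\ge\|Ax^\star\|_\infty.
$$
Operations on vectors below are entrywise.

> **Algorithm 3** (Multirate algorithm with the KL distance)
>
> **Initialization.** Choose an integer $m\ge1$ and $\tau,\sigma>0$ with $\tau\sigma L^2\le1$. Set $y^0:=\mathbf 1/n$, $Z^1:=\mathbf 1/n^2$, and $U^1:=0$.
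>
> **For** $i=1,2,\dots$ **do**
>
> 1. Set $w^i:=\Big[\frac12\Big(\sqrt{(U^i)^4+4(Z^i)^2}-(U^i)^2\Big)\Big]^{1/2}$ and $\theta^i:=\arctan(U^i/w^i)$.
> 2. Compute $\eta^i:=\arg\min_y\{g^*(y)-G\langle\theta^i,y\rangle+2G\,\mathrm{KL}(y,w^i)\}$.
> 3. Let $\varphi_i(y):=G\langle\theta^i,y\rangle+2G\,\mathrm{KL}(y,w^i)$. For $j=(i-1)m+1,\dots,im$, compute
> $$x^j:=\arg\min_x\{f(x)+\langle Ax,y^{j-1}\rangle+\tfrac1\tau d_{\mathcal X}(x,x^{j-1})\},$$
> $$y^j:=\arg\min_{y\in\Delta_n}\{\varphi_i(y)-\langle A(2x^j-x^{j-1}),y\rangle+\tfrac1\sigma\mathrm{KL}(y,y^{j-1})\}.$$
> 4. Let $\zeta^i$ be the mean of these $m$ vectors $y^j$. Set $Z^{i+1}:=Z^i\sqrt{\eta^i\zeta^i}/w^i$ and $U^{i+1}:=U^i+\frac14(\zeta^i-\eta^i)$.

Only Step 2 involves $g^*$. The vector $y^j$ is a normalized exponential and costs $\mathcal O(n)$ operations.

**Theorem 3.3.** *In the setting above, let $x^\star$ solve (1), let $k=mN_g$ with $N_g$ a positive integer, and let $\bar x^k:=\frac1k\sum_{j=1}^kx^j$. Then*
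$$
P(\bar x^k)-P^\star\le\frac2k\Big(\frac{d_{\mathcal X}(x^\star,x^0)}\tau+\frac{\log n}\sigma\Big)+\frac{G(8\log n+3)}{N_g}.
$$

With tuned step sizes, the first term is $4L\sqrt{d_{\mathcal X}(x^\star,x^0)\log n}/k$, the usual rate in this geometry. The number of dual proximal steps is only $\mathcal O(1+G\log n/\varepsilon)$. This is a saving whenever $G\sqrt{\log n}\ll L\sqrt{d_{\mathcal X}(x^\star,x^0)}$.

The bound also avoids $D_{\mathcal Y}$, which is infinite for the KL distance if the dual centers approach the boundary of $\Delta_n$.

### 3.4 Lower complexity bounds

We return to Euclidean norms. Fix positive $L,R,G,M,M_g$ with $G\le LR$ and $M\le LM_g$. Let $\mathcal P$ be the class of problems (1), in all dimensions, such that:

- $\|A\|\le L$;
- $f$ is $M$-Lipschitz and $g$ is $M_g$-Lipschitz;
- some solution satisfies $\|x^\star\|\le R$ and $\|Ax^\star\|\le G$.

An algorithm knows these constants and the dimensions. It makes at most $N_f$ calls to $\mathrm{prox}_{\gamma f}$, at most $N_g$ calls to $\mathrm{prox}_{\gamma g^*}$, and at most $2N_A$ products with $A$ or $A^\top$. The order of the calls, the query points, the values of $\gamma$, and the output $\hat x$ may be any measurable functions of earlier answers and a random seed. Define
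$$
\varepsilon^\star:=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \mathbb E\,[P(\hat x)-P^\star].
$$

**Theorem 3.4.** *Let $N_f,N_g,N_A\ge1$ and $\lambda:=LRM_g/(2N_A+2)$. Then*
$$
\varepsilon^\star\ge\max\Big\{\frac{MR}{2N_f+2},\ \frac{M_gG}{2N_g+2},\ \big((M_gG)^{-2}+\lambda^{-2}\big)^{-1/2},\ \frac{\min\{MR,\lambda\}}{\sqrt2}\Big\}.\tag{6}
$$
*Consequently, $\mathcal E/7\le\varepsilon^\star\le\mathcal E$, where*
$$
\mathcal E:=\frac{MR}{2N_f}+\frac{M_gG}{2N_g}+\min\Big\{\frac{LRM_g}{2N_A},\ MR+M_gG\Big\}.
$$
*Moreover, if $\varepsilon^\star\le c_f\frac{MR}{N_f}+c_g\frac{M_gG}{N_g}+c_A\frac{LRM_g}{N_A}$ for all budgets, then $c_f,c_g,c_A\ge\frac12$.*

For $\varepsilon\le M_gG/2$, the third entry of (6) forces $N_A+1=\Omega(LRM_g/\varepsilon)$. Any method that takes its proximal steps in every iteration therefore needs that many of them on $\mathcal P$. So the saving in Theorem 3.1 cannot be recovered by a sharper analysis of [1].

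## 4. Further discussion and comparison with previous work

The methods in [1–4] call all oracles equally often. Recent work on augmented Lagrangian and Halpern-type schemes [7–9] strengthens the non-ergodic guarantees, including bounds on KKT residuals, which we do not address. Those bounds still count iterations that combine a proximal step with products.

ADMM [10], applied to the splitting $u=Ax$, has a proximal count independent of $\|A\|$, but it solves a linear system in each iteration. Inexact preconditioning [11] reduces the cost of such solves.

The closest line of work is gradient sliding. Lan and Ouyang [12] separate gradient evaluations from products with $A$. Kovalev and Borodich [13] separate three oracles for smooth bilinear saddle-point problems, and Nguyen and Gasnikov [14] treat Hölder-smooth terms. Thekumparampil et al. [15] combine sliding with Moreau envelopes to save projections. Proximal steps are skipped at random in [16, 17], and Zhang and Jaillet [18] update dual blocks at different deterministic rates.

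**Table 1.** Orders of the Euclidean oracle counts for accuracy $\varepsilon$ on the class $\mathcal P$.

| Method | $\mathrm{prox}_f$ | $\mathrm{prox}_{g^*}$ | Products |
|---|---|---|---|
| Double-loop ASGARD [1]; also [2–4] | $LRM_g/\varepsilon$ | $LRM_g/\varepsilon$ | $LRM_g/\varepsilon$ |
| ADMM [10] | $(MR+M_gG)/\varepsilon$ | $(MR+M_gG)/\varepsilon$ | linear systems |
| Sliding [12] on a Moreau envelope of $f$ | $MR/\varepsilon$ | $LRM_g/\varepsilon$ | $LRM_g/\varepsilon$ |
| Algorithm 2, optimal by Theorem 3.4 | $MR/\varepsilon$ | $M_gG/\varepsilon$ | $LRM_g/\varepsilon$ |

We expect that the orders in the last row can also be reached by applying [13] to Moreau envelopes of both $f$ and $g^*$, or by applying [18] to a lifted problem. We have not seen this stated. Theorems 3.1 and 3.4 go beyond such reductions by identifying the optimal constants and proving that no randomized method does better.

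Smoothing $g^*$ does not give Theorem 3.3. It would need a function that is $1$-strongly convex for $\|\cdot\|_\infty$ and has small range on the unit cube, and every such function has range $\Omega(n)$ [19]. We do not prove a lower bound for the KL oracle, or a saving for other Bregman distances.

Several ingredients are borrowed.

- Algorithm 2 is built on the Chambolle-Pock method with relaxation parameter $2$ [4].
- The relay uses the Peaceman-Rachford reflection [20]. Its energy argument is the passivity argument for wave variables in circuit theory [21].
- The potential behind Algorithm 3 is a variant of Sherman's area-convex regularizer [22, 23], chosen so that its mirror step is explicit.
- Our hard instances modify the chains in [5, 6, 24].
- Lemma 5.2 is a version of the reduction from adaptive queries to block Krylov methods [25].

## 5. Convergence analysis: The proofs of Theorems 3.1–3.4

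### 5.1 The proof of Theorem 3.1

Fix $x\in\mathrm{dom}\,f$ and $y\in\mathrm{dom}\,g^*$. A tilde means that $x$ is subtracted from a primal vector, or $y$ from a dual vector. Put $s(t):=\nabla f_t(x(t))$ and $q(t):=\nabla g_t^*(y(t))$.

The optimality conditions of Steps 1, 3, and 5 give
$$
X(t):=\langle s(t)+A^\top y,\tilde x(t)\rangle=\Big\langle\frac{\tilde u^{j-1}-\tilde x(t)}\tau-A^\top\tilde v^j,\ \tilde x(t)\Big\rangle\quad\text{for }t\in[j-1,j),
$$
$$
Y(t):=\langle q(t)-Ax,\tilde y(t)\rangle=\Big\langle\frac{\tilde v^j-\tilde y(t)}\sigma+A\tilde u^j,\ \tilde y(t)\Big\rangle\quad\text{for }t\in[j-\tfrac12,j+\tfrac12),\ t\ge0.
$$
The right-hand sides are concave in $\tilde x(t)$ and $\tilde y(t)$.

The mean of $\tilde x$ on $[j-1,j)$ is $\frac12(\tilde u^{j-1}+\tilde u^j)$. For $j\ge1$, the mean of $\tilde y$ on $[j-\frac12,j+\frac12)$ is $\frac12(\tilde v^j+\tilde v^{j+1})$. Jensen's inequality yields
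$$
\int_{j-1}^jX\le\frac{\|\tilde u^{j-1}\|^2-\|\tilde u^j\|^2}{4\tau}-\frac12\langle A(\tilde u^{j-1}+\tilde u^j),\tilde v^j\rangle,\qquad1\le j\le k,
$$
$$
\int_{j-1/2}^{j+1/2}Y\le\frac{\|\tilde v^j\|^2-\|\tilde v^{j+1}\|^2}{4\sigma}+\frac12\langle A\tilde u^j,\tilde v^j+\tilde v^{j+1}\rangle,\qquad1\le j\le k-1.
$$
On $[0,\frac12)$ the mean of $\tilde y$ is $\tilde v^1$, so
$$
\int_0^{1/2}Y\le\frac12\Big\langle\frac{\tilde v^0-\tilde v^1}\sigma+A\tilde u^0,\tilde v^1\Big\rangle\le\frac{\|\tilde v^0\|^2-\|\tilde v^1\|^2}{4\sigma}+\frac12\langle A\tilde u^0,\tilde v^1\rangle.
$$
On $[k-\frac12,k)$, maximizing over $\tilde y(t)$ gives
$$
\int_{k-1/2}^kY\le\frac1{8\sigma}\|\tilde v^k+\sigma A\tilde u^k\|^2.
$$

We add these inequalities. All bilinear terms cancel except one, and we obtain
$$
\int_0^k(X+Y)\le\frac{\|x\|^2}{4\tau}+\frac{\|y\|^2}{4\sigma}-\Big[\frac{\|\tilde u^k\|^2}{4\tau}+\frac{\|\tilde v^k\|^2}{4\sigma}+\frac{\langle A\tilde u^k,\tilde v^k\rangle}2\Big]+\frac{\|\tilde v^k+\sigma A\tilde u^k\|^2}{8\sigma}.
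$$
Since $\tau\sigma L^2\le1$, the bracket is at least $\frac1{4\sigma}\|\tilde v^k+\sigma A\tilde u^k\|^2$. Therefore,
$$
\frac1k\int_0^k\big(\langle s(t),\tilde x(t)\rangle+\langle q(t),\tilde y(t)\rangle\big)dt+\langle A\bar x,y\rangle-\langle Ax,\bar y\rangle\le\frac1{4k}\Big(\frac{\|x\|^2}\tau+\frac{\|y\|^2}\sigma\Big).\tag{7}
$$

Now take $x=x^\star$. Apply Lemma 3.1 to $f$ with a vector $s$, and to $g^*$ with the vector $Ax^\star$, and add both estimates to (7). The integrals and the terms containing $\bar y$ cancel. For $\|s\|\le M$ and $\|y\|\le M_g$, we get
$$
f(\bar\xi)+\langle s,\bar x-\bar\xi\rangle+\langle A\bar x,y\rangle-g^*(y)\le\mathcal L(x^\star,\bar\eta)+E_k\le P^\star+E_k.\tag{8}
$$

In Case I, choose $s\in\partial f(\bar x)$. The left-hand side of (8) is then at least $\mathcal L(\bar x,y)$. In Case II, choose $s=-A^\top y$. The left-hand side then equals $\mathcal L(\bar\xi,y)$. Thus
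$$
\mathcal L(x^k,y)\le P^\star+E_k\tag{9}
$$
whenever $\|y\|\le M_g$ and, in Case II, $\|A^\top y\|\le M$.

Any $y\in\partial g(Ax^k)$ meets these conditions, because $A^\top y\in\partial(g\circ A)(x^k)$. For this $y$ we have $\mathcal L(x^k,y)=P(x^k)$, which proves (4). Substituting the tuned parameters gives (5). $\square$

### 5.2 The proof of Theorem 3.2

The derivation of (9) did not use the Lipschitz continuity of $g$. With $M_g=\rho$ and either choice of $M$, it holds for all $\|y\|\le\rho$. Let $d:=\mathrm{dist}_{\mathcal K}(Ax^k-b)$. By (3),
$$
f(x^k)-f^\star+\rho d\le E_k.
$$
The saddle-point property gives
$$
f^\star\le\mathcal L(x^k,y^\star)\le f(x^k)+\frac\rho2d.
$$
Together, these imply $d\le2E_k/\rho$ and $-E_k\le f(x^k)-f^\star\le E_k$. $\square$

### 5.3 The proof of Theorem 3.3

The next lemma replaces Lemma 3.1. It is proved in Appendix A.2.

**Lemma 5.1.** *In Algorithm 3, for all $N\ge1$, $y\in\mathrm{dom}\,g^*$, and $\|q\|_\infty\le G$,*
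$$
\sum_{i=1}^N\Big[g^*(\eta^i)-g^*(y)+\langle q,\zeta^i-\eta^i\rangle-\langle\nabla\varphi_i(\zeta^i),\zeta^i-y\rangle\Big]\le G(8\log n+3).
$$

For $z=(x,y)$ and $z'=(x',y')$ with $y,y'\in\Delta_n$, let
$$
\mathcal D(z,z'):=\tfrac1\tau d_{\mathcal X}(x,x')+\tfrac1\sigma\mathrm{KL}(y,y')-\langle A(x-x'),y-y'\rangle.
$$
Strong convexity, Pinsker's inequality, and $\tau\sigma L^2\le1$ give
$$
0\le\mathcal D(z,z')\le\tfrac2\tau d_{\mathcal X}(x,x')+\tfrac2\sigma\mathrm{KL}(y,y').
$$

Let $z=(x^\star,y)$ with $y\in\mathrm{dom}\,g^*$, let $z^j=(x^j,y^j)$, and let $j$ belong to outer iteration $i$. The function $\mathcal D$ is a Bregman distance, so it obeys the three-point identity. The two optimality conditions of Step 3 therefore add up to
$$
f(x^j)-f(x^\star)+\langle\nabla\varphi_i(y^j),y^j-y\rangle+\langle Ax^j,y\rangle-\langle Ax^\star,y^j\rangle\le\mathcal D(z,z^{j-1})-\mathcal D(z,z^j)-\mathcal D(z^j,z^{j-1}).
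$$

The scalar function $t\mapsto(t-y_l)\log(t/w^i_l)$ is convex because $y_l\ge0$. Hence the mean of $\langle\nabla\varphi_i(y^j),y^j-y\rangle$ over outer iteration $i$ is at least $\langle\nabla\varphi_i(\zeta^i),\zeta^i-y\rangle$. Summing over $j\le k$ and dividing by $k$, we obtain
$$
f(\bar x^k)-f(x^\star)+\langle A\bar x^k,y\rangle+\frac1{N_g}\sum_{i=1}^{N_g}\Big[\langle\nabla\varphi_i(\zeta^i),\zeta^i-y\rangle-\langle Ax^\star,\zeta^i\rangle\Big]\le\frac{\mathcal D(z,z^0)}k.
$$
Adding Lemma 5.1 with $q=Ax^\star$, divided by $N_g$, gives
$$
\mathcal L(\bar x^k,y)-\frac1{N_g}\sum_{i=1}^{N_g}\mathcal L(x^\star,\eta^i)\le\frac{\mathcal D(z,z^0)}k+\frac{G(8\log n+3)}{N_g}.
$$
Finally, use $\mathcal L(x^\star,\eta^i)\le P^\star$ and $\mathrm{KL}(y,y^0)\le\log n$, and maximize over $y$. $\square$

### 5.4 The proof of Theorem 3.4

We hide a small instance in a large space by a random rotation. Split the coordinates of $\mathbb R^d$ into blocks. This splits $\mathbb R^{d\times D}$ into blocks of rows. Let $O$ act on each of these block subspaces by an independent Haar-distributed orthogonal map. Fix a unit vector $e\in\mathbb R^D$.

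**Lemma 5.2.** *Let $T\in\mathbb R^{d\times d}$ and $c\in\mathbb R^d$. Let $\{0\}=K_0\subset K_1\subset\cdots$ be coordinate subspaces of $\mathbb R^d$ with $TK_j+c\subset K_{j+1}$. Suppose that an algorithm makes $Q$ queries to the map*
$$
Z\mapsto O^{-1}\big(T\,O(Z)+ce^\top\big)\tag{10}
$$
*and outputs $\hat Z$. Then, on a suitable probability space, there are a random $\kappa\in K_Q$ and a random orthogonal projector $\Pi$ on $\mathbb R^D$ such that*
$$
O(\hat Z)\Pi=\kappa e^\top\Pi\qquad\text{and}\qquad\mathbb E\|\Pi e\|\ge1-\frac{d(Q+1)}D.
$$

The proof is in Appendix A.3.

Each base objective $P_0$ below is a nonnegative combination of terms $\|Bx-h\|$ and has minimum value $0$. We *lift* it as follows: matrices act on $D$ columns, each $h$ becomes $he^\top$, norms become Frobenius norms, and coordinates are changed by $O$. This preserves $\|A\|$, the Lipschitz bounds, $\|x^\star\|$, and $\|Ax^\star\|$.

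Right multiplication by $\Pi$ does not increase a Frobenius norm. So, if the oracle calls can be simulated by $Q$ queries to (10), the error of the output is at least $\|\Pi e\|$ times the infimum of $P_0$ over the coordinates allowed by $K_Q$. Some fixed $O$ has expected error at least the average over $O$. Letting $D\to\infty$ shows that $\varepsilon^\star$ is at least this infimum.

**The two proximal bounds.** Take two blocks $v,w\in\mathbb R^{N+1}$, and put $\alpha_j:=(v_j+w_j)/\sqrt2$ and $\beta_j:=(v_j-w_j)/\sqrt2$. For $t>0$, let
$$
S:=\{(v,w)\mid\alpha_1=t,\ \beta_j=\alpha_{j+1}\text{ for }1\le j\le N\}.
$$
Then
$$
\mathrm{dist}_S(v,w)^2=(\alpha_1-t)^2+\frac12\sum_{j=1}^N(\beta_j-\alpha_{j+1})^2.
$$
The projection onto $S$ sets $\alpha_1$ to $t$ and replaces $\beta_j$ and $\alpha_{j+1}$ by their mean. It is an affine map $z\mapsto Tz+c$ that sends $K_j:=\{v_i=w_i=0\text{ for }i>j\}$ into $K_{j+1}$. One projection determines a proximal step of any positive multiple of $\mathrm{dist}_S$. By Moreau's identity, the same holds for its conjugate.

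The point $z^\star:=(\sqrt2\,t\mathbf 1,0)$ lies in $S$ and has norm $t\sqrt{2N+2}$. If $(v,0)\in K_N$, then $\alpha_j=\beta_j$ and $\alpha_{N+1}=0$, so
$$
t=(t-\alpha_1)+\sum_{j=1}^N(\beta_j-\alpha_{j+1}).
$$
The Cauchy-Schwarz inequality gives
$$
\mathrm{dist}_S(v,0)\ge\frac t{\sqrt{2N+1}}\ge\frac{\|z^\star\|}{2N+2}.\tag{11}
$$

For the first entry of (6), take $N=N_f$, $\|z^\star\|=R$, and
$$
x=(v,w),\qquad f=M\,\mathrm{dist}_S,\qquad Ax=Lw,\qquad g=M_g\|\cdot\|.
$$
The lifted $A$ and $g$ do not depend on $O$, so only the $N_f$ proximal steps of $f$ need queries. We have $Az^\star=0$. Since $M\le LM_g$, we also have $P_0(v,w)\ge M\,\mathrm{dist}_S(v,0)$. Now apply (11).

For the second entry, take $N=N_g$, $\|z^\star\|=G$, and
$$
x\in\mathbb R^{N+1},\qquad f=0,\qquad Ax=\tfrac GR(x,0),\qquad g=M_g\,\mathrm{dist}_S.
$$
We rotate $x$ in the same way as the block $v$, so the lifted $f$ and $A$ do not depend on $O$. Here $\|A\|=G/R\le L$, and the solution of $Ax=z^\star$ has norm $R$. Apply Lemma 5.2 to $A\hat x$ and use (11).

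**The two bounds on products.** Let $N=N_A$. In both instances, $\mathbb R^d$ consists of the primal and the dual coordinates, placed in different blocks, and
$$
T=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}.
$$
The matrix $A$ is bidiagonal with entries of magnitude at most $L/2$, so $\|A\|\le L$.

We order the coordinates so that $T$ is tridiagonal and $c$ is supported on the first one. Let $K_j$ be the span of the first $j$ coordinates. One query to (10) at $Z=0$ reveals the lifted $f$ and $g$. Each product then needs one further query, so $Q=2N+1$.

For the third entry, let $t:=R/\sqrt{N+1}$ and $\delta:=\min\{G/t,L/2\}$. Take $f=0$ and
$$
Ax=\Big(\delta x_1,\tfrac L2(x_2-x_1),\dots,\tfrac L2(x_{N+1}-x_N)\Big),\qquad g(u)=M_g\|u-c\|,
$$
where $c=(\delta t,0,\dots,0)$ lies in the dual block. The solution $x^\star=t\mathbf 1$ has $\|x^\star\|=R$ and $\|Ax^\star\|\le G$.

The coordinate order is $u_1,x_1,u_2,x_2,\dots$, so $x_{N+1}=0$ on $K_{2N+1}$. There, the Cauchy-Schwarz inequality gives
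$$
t^2\le(\delta^{-2}+4N/L^2)\|Ax-c\|^2.
$$
Since $\delta^{-2}\le t^2/G^2+4/L^2$, we conclude that
$$
\|Ax-c\|^{-2}\le G^{-2}+\Big(\frac{2N+2}{LR}\Big)^2,
$$
which is the third entry.

For the fourth entry, add a primal coordinate $x_0$ that forms its own block. Take
$$
Ax=\frac L2\Big(x_1-\frac{x_0}{\sqrt{N+1}},\,x_2-x_1,\dots,x_{N+1}-x_N\Big),\qquad f(x)=M\Big|x_0-\frac R{\sqrt2}\Big|,\qquad g=M_g\|\cdot\|.
$$
Let $c$ have the single nonzero entry $R/\sqrt2$ in position $x_0$. The solution satisfies $Ax^\star=0$ and $\|x^\star\|=R$.

The order is now $x_0,u_1,x_1,\dots$, so again $x_{N+1}=0$ on $K_{2N+1}$. Summing the entries of $Ax$ gives $\|Ax\|\ge L|x_0|/(2N+2)$. Therefore,
$$
P_0(x)\ge M\Big|x_0-\frac R{\sqrt2}\Big|+\frac\lambda R|x_0|\ge\frac{\min\{MR,\lambda\}}{\sqrt2}.
$$
This completes the proof of (6).

**The consequences.** The output $0$ has error at most $MR+M_gG$. Together with (5), this gives $\varepsilon^\star\le\mathcal E$.

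Since $2N+2\le4N$, each of the first two terms of $\mathcal E$ is at most $2\varepsilon^\star$. The last two entries of (6) give
$$
\sqrt2\,\varepsilon^\star\ge\min\{\lambda,\max\{MR,M_gG\}\},
$$
so the third term of $\mathcal E$ is at most $2\sqrt2\,\varepsilon^\star$. Hence $\mathcal E\le(4+2\sqrt2)\varepsilon^\star\le7\varepsilon^\star$.

For the last claim, send two budgets to infinity and use the corresponding one of the first three entries of (6). Then multiply by the remaining budget and send it to infinity as well. $\square$

## Appendix: The proofs of technical results

### A.1 The proof of Lemma 3.1

Let $s(t):=\nabla F_t(x(t))$ and $s_i:=(r_i-\xi_i)/\gamma\in\partial F(\xi_i)$. Then
$$
r(t)=x(t)+\gamma s(t),\quad a(t)=x(t)-\gamma s(t),\quad r_i=\xi_i+\gamma s_i,\quad a_i=\xi_i-\gamma s_i.
$$
Put $r^\circ:=x+\gamma s$ and $a^\circ:=x-\gamma s$. By polarization,
$$
4\gamma\langle s_i-s,\xi_i-x\rangle=\|r_i-r^\circ\|^2-\|a_i-a^\circ\|^2.
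$$
The same identity holds for $s(t),x(t),r(t),a(t)$.

Jensen's inequality and $r(t)=0$ for $t<0$ give
$$
m\sum_{i=1}^N\|r_i-r^\circ\|^2\le\frac m2\|r^\circ\|^2+\int_0^k\|r(t)-r^\circ\|^2dt.
$$
We have $a(t)=0$ on $[0,m/2)$, and each $a_i$ is held for a time at most $m$. Hence
$$
m\sum_{i=1}^N\|a_i-a^\circ\|^2\ge-\frac m2\|a^\circ\|^2+\int_0^k\|a(t)-a^\circ\|^2dt.
$$
Subtract these inequalities, and use $\|r^\circ\|^2+\|a^\circ\|^2=2\|x\|^2+2\gamma^2\|s\|^2$. This gives
$$
m\sum_{i=1}^N\langle s_i-s,\xi_i-x\rangle\le\int_0^k\langle s(t)-s,x(t)-x\rangle dt+\frac m4\Big(\frac{\|x\|^2}\gamma+\gamma\|s\|^2\Big).
$$
Divide by $k=Nm$. The claim follows from $\langle s_i,\xi_i-x\rangle\ge F(\xi_i)-F(x)$ and the convexity of $F$. $\square$

### A.2 The proof of Lemma 5.1

Since $\mathrm{dom}\,g^*$ contains a positive vector and the entropy has infinite slope at zero, $\eta^i$ is positive. So are $\zeta^i$, $Z^i$, and $w^i$, by induction.

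For $y\ge0$ and $\theta\in(-\frac\pi2,\frac\pi2)^n$, define
$$
\Phi(y,\theta):=\sum_l\big(2y_l\log y_l-2y_l-y_l\log\cos\theta_l\big).
$$
In one coordinate, its second derivative in a direction $(y',\theta')$ is
$$
\frac{y'^2}y+y\theta'^2+\frac{(y'+y\theta'\tan\theta)^2}y\ \ge\ \frac{y'^2}y+y\theta'^2.
$$
Let $\mathcal B_i(y,\theta)$ be the Bregman distance of $\Phi$ with center $(w^i,\theta^i)$, and put $\delta:=\theta-\theta^i$. At parameter $t\in[0,1]$ on the segment from the center to $(y,\theta)$, the first component is at least $(1-t)w^i$. Taylor's formula with integral remainder gives
$$
\mathcal B_i(y,\theta)\ge\mathrm{KL}(y,w^i)+\frac13\sum_lw_l^i\delta_l^2.\tag{12}
$$

Define the affine function
$$
\ell_i(y,\theta):=\Big\langle\theta^i-2\log\frac{\eta^i}{w^i},\eta^i-y\Big\rangle-\Big\langle\theta^i+2\log\frac{\zeta^i}{w^i},\zeta^i-y\Big\rangle+\langle\theta,\zeta^i-\eta^i\rangle.
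$$
Step 2 implies $G(\theta^i-2\log(\eta^i/w^i))\in\partial g^*(\eta^i)$. Thus the $i$-th summand in the lemma is at most $G\,\ell_i(y,q/G)$.

The three-point identity gives $\langle\log(\eta/w),y-\eta\rangle\le\mathrm{KL}(y,w)-\mathrm{KL}(\eta,w)$. Applying it to $\eta^i$ and to $\zeta^i$, we get
$$
\ell_i(y,\theta)\le4\,\mathrm{KL}(y,w^i)+\langle\delta,\zeta^i-\eta^i\rangle-2\,\mathrm{KL}(\zeta^i,w^i)-2\,\mathrm{KL}(\eta^i,w^i).
$$
The maximum of the last three terms over positive $\zeta^i$ and $\eta^i$ is $4\sum_lw_l^i(\cosh(\delta_l/2)-1)$. This is at most $\sum_lw_l^i\delta_l^2$, because $|\delta_l|<\pi$ and $\cosh t-1\le t^2$ for $|t|\le\pi/2$. By (12),
$$
\ell_i\le4\mathcal B_i\quad\text{on the whole domain of }\Phi.\tag{13}
$$

Step 1 is equivalent to $(w^i)^2/\cos\theta^i=Z^i$ and $w^i\tan\theta^i=U^i$. In other words, $\nabla\Phi(w^i,\theta^i)=(\log Z^i,U^i)$. Step 4 then reads
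$$
\nabla\Phi(w^{i+1},\theta^{i+1})=\nabla\Phi(w^i,\theta^i)+\tfrac14\nabla\ell_i.
$$
Hence $4\mathcal B_i-\ell_i-4\mathcal B_{i+1}$ is constant. Evaluating it at $(w^{i+1},\theta^{i+1})$ and using (13) shows that the constant is nonnegative.

Telescoping, for $y\in\Delta_n$ and $\|\theta\|_\infty\le1$, we obtain
$$
\sum_{i=1}^N\ell_i(y,\theta)\le4\mathcal B_1(y,\theta)=8\,\mathrm{KL}(y,\mathbf 1/n)-4\sum_ly_l\log\cos\theta_l\le8\log n+3,
$$
since $-\log\cos1<3/4$. Taking $\theta=q/G$ finishes the proof. $\square$

### A.3 The proof of Lemma 5.2

Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{Q+1}\in\mathbb R^{d\times D}$. Let $\Pi$ project onto the orthogonal complement of the span of all their rows. This span has dimension at most $d(Q+1)$ and a rotation-invariant law. Therefore,
$$
\mathbb E\|\Pi e\|\ge\mathbb E\|\Pi e\|^2\ge1-\frac{d(Q+1)}D.
$$

We sample $O$ gradually as the algorithm runs. In each block, let $H$ be the subspace on which $O$ has been fixed so far. Conditionally on the past, the restriction of $O$ to $H^\perp$ is a Haar-distributed isometry onto $O(H)^\perp$.

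Suppose that a block of the $j$-th query has a nonzero component in $H^\perp$. The image of its direction must be uniform on the unit sphere of $O(H)^\perp$. We take this image to be the normalized projection onto $O(H)^\perp$ of the corresponding block of $\Gamma_j$.

We then compute $T\,O(Z)+ce^\top$. If one of its blocks has a nonzero component orthogonal to the current $O(H)$, we sample the preimage of that direction uniformly, using fresh randomness. The output is treated as query $Q+1$, without an answer. Finally, we complete $O$ by Haar-distributed isometries. This procedure produces the correct joint law of $O$ and the run of the algorithm.

Define
$$
\mathcal V_j:=\{Z\in\mathbb R^{d\times D}\mid Z\Pi=\kappa e^\top\Pi\text{ for some }\kappa\in K_j\}.
$$
These are increasing linear subspaces. Each is closed under taking blocks and contains every block of every $\Gamma_l$. Moreover, the map $Z\mapsto TZ+ce^\top$ sends $\mathcal V_j$ into $\mathcal V_{j+1}$.

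By induction, after $j$ queries all the subspaces $O(H)$ lie in $\mathcal V_j$, and so does the image under $O$ of the next query. In particular, $O(\hat Z)\in\mathcal V_Q$. $\square$
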